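# Reachability in hyper parametric timed CTL with one clock and one rational model parameter: two periods are decidable, three are not

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper parametric timed CTL (HyperPTCTL) relates several runs of a parametric timed automaton (PTA), with rational parameters in both the model and the formula. We ask which sets of rationals its synthesis problem can return on PTAs with one clock and one parameter $p$, over dense time. We consider the nest-free reachability fragment, with any number of paths, the LAST and COUNT predicates, and quantifiers over all parameters except $p$. The answer depends on the *periods* of the PTA, i.e., the durations of its punctual simple cycles, counted up to proportionality. With at most two periods, model checking is decidable and Tower-complete, and synthesis is effective. On a fixed PTA with periods $1$ and $p$, the solution sets are exactly the regular languages of the Stern–Brocot tree. On a fixed PTA with periods $1$, $p$ and $p+1$, model checking is undecidable, even with two paths and no parameter quantifier. Formulas with no parameter other than $p$ have effectively regular solution sets for any number of periods and paths. Finally, allowing exact equality of two counts gives undecidability on a PTA with no period.

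## 1 Introduction

Parametric timed automata (PTAs) [AHV93] model real-time systems whose timing constants are unknown. Waga and André [WA24] introduced HyperPTCTL to compare several runs of a PTA, together with an extension that counts events (COUNT) and compares the times of their latest occurrences (LAST). Time can be dense, parameters are rational, and formulas can quantify over parameters.

Their running example has one clock and one parameter. Even this class of models is not covered by their decidability results, which require a non-parametric model, an L/U restriction, or discrete time. We therefore ask:

> On a PTA with one clock and one rational parameter, which sets of parameter values can a formula define, and can they be computed?

For ordinary reachability, the answer is a finite union of intervals. Two paths already give something different. Consider a PTA that chooses between ticking every $1$ time unit (proposition $\mathsf t^1$) and ticking every $p$ time units (proposition $\mathsf t^2$). The formula

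$$\exists\pi_1,\pi_2.\ \Diamond\big(\mathsf t^1_{\pi_1}\wedge \mathsf t^2_{\pi_2}\wedge \mathit{COUNT}(\mathsf t^1_{\pi_1})\bmod 2=1\big)$$

holds exactly when the numerator of $p$ is odd. This set is dense and has a dense complement, so no finite union of polyhedra represents it.

We show that, for reachability formulas on this PTA, the right representation is a finite automaton reading the position of $p$ in the Stern–Brocot tree. Every solution set is recognized by such an automaton, and every such automaton describes a solution set. Adding a third branch, which ticks every $p+1$ time units, makes even the emptiness of the solution set undecidable.

### 1.1 Contributions

All results concern PTAs with exactly one clock and one rational parameter $p$, and the reachability formulas of Definition 3, in which $p$ is never quantified.

1. We define the periods of a PTA and translate formulas into linear arithmetic with repeated intervals (Section 4).
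2. For at most two periods, we show that model checking is Tower-complete and that synthesis is effective. On the PTA above, the solution sets are exactly the Stern–Brocot regular sets (Theorems 12 and 13).
3. For formulas with no parameter other than $p$, we show that the solution set is effectively regular, for any number of paths and periods (Theorem 14).
4. We prove undecidability on a fixed PTA with three periods, using two paths and no parameter quantifier (Theorem 16). With parameter quantifiers, any three pairwise non-proportional periods suffice (Theorem 18).
5. We show that adding exact equality of counts gives undecidability on the running example of [WA24], extended with an idle location (Theorem 19).

| Formula parameters other than $p$ | At most two periods | Three or more periods allowed |
|---|---|---|
| none | decidable | decidable |
| free only | decidable | undecidable |
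| free or quantified | Tower-complete | undecidable |

## 2 Related works

### 2.1 Model checking parametric timed formalisms

Reachability emptiness is undecidable for general PTAs [AHV93]. Over discrete time, it is decidable for two parametric clocks and one parameter [GH21], and undecidable for two clocks and two parameters [TW26]. With rational parameters, it is decidable for a single clock [ALM20], but undecidable for one parametric clock and several non-parametric ones [Mil00].

Bruyère and Raskin [BR07] allow parameters in both the model and the formula, with one parametric clock and discrete time. They prove undecidability by quantifying over many model parameters, and decidability for a fragment without equality. André, Arcile and Lefaucheux [AAL24] study execution-time opacity for one clock and *integer* parameters. Full opacity emptiness is decidable with one parameter and undecidable with sufficiently many. We use their idea of cutting runs at resets.

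The closest result in [WA24] is decidability for one parametric clock and one parameter, over discrete time, against non-parametric reachability formulas with two paths.

### 2.2 Arithmetic with several discrete subgroups

Hieronymi [Hie16] connected $(\mathbb R,<,+,\mathbb Z,\gamma\mathbb Z)$ with monadic second-order logic through Ostrowski numeration. Non-elementary lower bounds for quadratic $\gamma$ appear in [HNP21]. Using the adder of [BSS21], Hieronymi et al. [HMO+22] proved that these structures are uniformly $\omega$-automatic over all *irrational* $\gamma$.

Section 5 adapts the ideas of these works. What we add there is the treatment of rational $\gamma$ and the exact correspondence with Stern–Brocot regular sets.

Three subgroups with generators linearly independent over $\mathbb Q$ give an undecidable theory [HT14]. That theorem does not apply here. Our generators are rational, so each individual structure has a decidable theory, and undecidability comes from the search for a parameter value.

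## 3 Preliminaries

A *form* is an expression $xp+y$ with $x,y\in\mathbb Q$. The forms make up a two-dimensional vector space $V$. We write $\alpha\in\mathbb Q_{\ge0}$ for the value of $p$, and often write $f$ for $f(\alpha)$. The symbol $\bowtie$ ranges over $\{<,\le,=,\ge,>\}$.

### 3.1 Models and formulas

**Definition 1 (PTA).** A PTA has finitely many locations, one of them initial, a single clock $c$, and a single parameter $p$. Each location carries a set of atomic propositions and an invariant. Each edge carries a guard and may reset $c$. Guards and invariants are conjunctions of constraints $c\bowtie f$, where $f$ is a form with integer coefficients.

We use the usual dense-time semantics. A *run* is a finite sequence of delays and edges. A *path* has infinitely many edges and divergent time.

An edge *raises* a proposition $\sigma$ if $\sigma$ labels its target but not its source. At the end of a run, $\mathit{COUNT}(\sigma)$ is the number of edges that raised $\sigma$. The value $\mathit{LAST}(\sigma)$ is the time since the latest such edge, or the duration of the run if there is none.

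**Example 2 (metronomes).** The PTA $\mathcal M(f_1,\dots,f_m)$ chooses a branch $i$ at time $0$. It then repeatedly waits until $c=f_i$, resets $c$, and passes through a location with label $\mathsf t^i$ and invariant $c\le0$. If $f_i>0$, then $\mathsf t^i$ holds exactly at the positive multiples of $f_i$. A wait of $p+1$ can be split in two, so $\mathcal M(1,p,p+1)$ needs only comparisons with $p$ and with constants.

**Definition 3 (reachability formulas).** Reachability formulas are the following formulas $\psi$ of Nest-Free Ext-HyperPTCTL [WA24]:

$$\begin{aligned}
B&::=\top\mid\sigma_\pi\mid \mathit{LAST}(\sigma_\pi)-\mathit{LAST}(\sigma'_{\pi'})\bowtie lt\mid cnt_{\ge0}\bowtie d\mid(cnt\bmod N)\bowtie d\mid\neg B\mid B\vee B\\
\psi&::=\exists\pi_1,\dots,\pi_n.\,\Diamond_{\bowtie\kappa}B\mid q\bowtie lt_{\ge0}\mid\neg\psi\mid\psi\vee\psi\mid\tilde\exists q'\,\psi
\end{aligned}$$

Here $q,q'$ are parameters with $q'\ne p$, the bound $\kappa$ is a parameter or a natural number, and $d\ge0$, $N\ge1$ are integers. The terms $lt$ and $cnt$ are linear terms with integer coefficients, over parameters and over counts respectively. The subscript $\ge0$ requires non-negative coefficients. All parameters range over $\mathbb Q_{\ge0}$.

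The temporal formula holds if, for some $T\bowtie\kappa$, there are $n$ runs of duration $T$ from the initial state, each a prefix of a path, at whose ends $B$ holds. The semantics of [WA24] also chooses an order on simultaneous edges. This adds no constraint here, since the edges of the $n$ runs can be placed before those of their continuations.

*Model checking* asks whether some valuation of $p$ and of the other free parameters satisfies $\psi$. *Synthesis* asks for the set of these valuations. When no parameter other than $p$ is free, $\mathrm{Sol}(\mathcal A,\psi)$ denotes the set of positive values of $p$ satisfying $\psi$.

### 3.2 Regular sets of rationals

Let $\mathtt R(x)=x+1$ and $\mathtt L(x)=x/(x+1)$. Every positive rational equals $w_1\circ\dots\circ w_m(1)$ for a unique word $w\in\{\mathtt L,\mathtt R\}^*$, its address in the Stern–Brocot tree. The word of a continued fraction $[a_1;a_2,\dots,a_k]\ge1$ is $\mathtt R^{a_1}\mathtt L^{a_2}\mathtt R^{a_3}\cdots$ with the last letter deleted. Taking reciprocals exchanges the two letters.

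**Definition 4 (regular set).** A subset of $\mathbb Q_{>0}$ is *regular* if its words form a regular language.

For instance, the ratios $1,2,\frac32,\frac53,\dots$ of consecutive Fibonacci numbers form a regular set, whose words are the prefixes of $\mathtt{RLRL}\cdots$.

### 3.3 Linear arithmetic

For positive rationals $u,v$, let $\mathcal G(u,v)=(\mathbb Q,<,+,u\mathbb Z,v\mathbb Z)$. This structure is isomorphic to $\mathcal G(1,v/u)$. It defines $u$, $v$, and multiplication by any fixed rational. Throughout, "definable" means by a first-order formula that does not depend on the values under discussion.

The structure $(\mathbb Q,<,+,\mathbb Z)$ admits effective quantifier elimination with the floor function [Wei99]. Its theory is decidable in elementary time, and its definable subsets of $\mathbb N$ are effectively ultimately periodic.

**Lemma 5 (arithmetic on metronomes).** On $\mathcal M(f_1,\dots,f_m)$, for the values $\alpha$ making all $f_i$ positive, every sentence over $(\mathbb Q,<,+,1,\alpha,f_1\mathbb Z,\dots,f_m\mathbb Z)$ translates in polynomial time into a reachability formula.

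*Proof.* Represent a variable as a difference of two parameters. Express a linear constraint by moving its negative terms across and naming one side with a new parameter. Express $q\in f_i\mathbb N$ by $q=0\vee\exists\pi.\Diamond_{=q}\mathsf t^i_\pi$. ∎

## 4 Reduction of reachability formulas to arithmetic

### 4.1 Periods

Let $\Gamma$ consist of $0$ and the forms occurring in the PTA. The point $0$ and the points where two distinct forms of $\Gamma$ agree cut $\mathbb Q_{\ge0}$ into finitely many *cells*, which are singletons or open intervals.

Fix a cell. The order of $\Gamma$ is constant on it. The values of $\Gamma$ cut the clock values into *regions*, which are points or open intervals, and each guard and invariant is constant on each region. Hence the existence of a reset-free run along given edges, from clock value $x$ to clock value $x'\ge x$, depends only on the regions of $x$ and $x'$.

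A *lap* is a sequence of edges, executable from $c=0$, in which exactly the last edge resets $c$. Its set of possible durations is convex and is a union of regions. It is therefore an interval with endpoints in $\Gamma\cup\{\infty\}$.

The *lap graph* has the locations as vertices, and one arc for each triple (source, target, interval) of a lap. It is finite, and is computed by propagating such intervals along edges. The interval of a walk is the sum of the intervals of its arcs.

**Definition 6 (periods).** A *period* on an open cell is a nonzero form $f$ such that some simple cycle of the lap graph has interval $\{f\}$. A PTA *has at most $k$ periods* if, on every open cell, its periods fall into at most $k$ proportionality classes.

A period is positive on its cell, and the number of periods is computable.

**Example 7.** The PTAs $\mathcal M(1,p)$ and $\mathcal M(1,p,p+1)$ have two and three periods.

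The drifted clock generator of [WA24] has an initial location labeled $\mathsf{Hi}$ with invariant $c\le p$, and a location labeled $\mathsf{Lo}$ with invariant $c\le3$. The edge to $\mathsf{Lo}$ has guard $p-1<c<p$ and resets $c$. The edge back has guard $2<c<3$ and no reset. No lap has a single possible duration, so this PTA has no period.

### 4.2 A normal form

For an interval $I$, let $nI$ be its $n$-fold sum, with $0I=\{0\}$, and let $I^*=\bigcup_{n\ge0}nI$.

**Lemma 8 (normal form).** On each cell, a temporal formula is effectively equivalent to an existential formula over $\mathbb Q$, built with $\wedge$ and $\vee$ from linear constraints and atoms $x\in I^*$. Each such $I$ is a positive integer multiple of the interval of a simple cycle of the lap graph.

*Proof.* Take $D\ge1$ larger than all constants compared with counts, and let $N$ be a common multiple of the moduli. Write $x\sim y$ if $x=y$, or if $x,y\ge D$ and $x\equiv y\pmod N$. The *type* of a run records, for each proposition, the $\sim$-class of the number of edges raising it. Types form a finite commutative monoid and determine all COUNT atoms. We refine the arcs of the lap graph by their types.

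*Sequences of laps.* Given a walk, mark the first visit to each vertex and delete simple cycles between consecutive marks. This leaves a walk $W$ with the same vertex set, of length at most the square of the number of locations. Conversely, simple cycles on the vertices of $W$ can be inserted any number of times.

The resulting type depends only on $W$ and on the $\sim$-classes of these multiplicities. A cycle with interval $I$ contributes $n_0I$ for a singleton class $\{n_0\}$, and $n_0I+(NI)^*$ for a class $n_0+N\mathbb N$. So the durations of walks with given endpoints and type have a definition of the required shape.

*Runs.* A run either has no reset, or consists of a reset-free run, a resetting edge, a sequence of laps, and another reset-free run. Reset-free runs are described by regions, and their duration is a difference of clock values. We can therefore express that a run of a given type leads from $(\ell,x)$ to $(\ell',x')$ in time $d$.

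To obtain the LAST values, cut the run at the latest edge raising each proposition, if there is one. The number of pieces is bounded. Their types certify that no later edge raises the proposition, and each LAST value is a sum of their durations.

*Extension to a path.* A state starts a path if and only if the finite graph of locations and regions has a walk from it, with infinitely many edges of the PTA, that either resets $c$ from a nonzero region infinitely often or eventually stays in the unbounded region. Necessity follows from divergence. For sufficiency, in the first case use one fixed clock value per region after the first reset. In the second case, eventually use delays of $1$. This decidable condition depends only on the location and the region.

We conjoin these descriptions for the $n$ runs with a common duration, and add the constraints of $B$ and of the time bound. For fixed parameter values, the result is a countable union of rational linear systems. It thus has real witnesses exactly when it has rational ones. ∎

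If $I=\{f\}$, then $I^*=f\mathbb N$. If $I$ has endpoints $l<u\le\infty$, then $nI$ and $(n+1)I$ overlap once $n(u-l)>l$. Hence

$$I^*=\bigcup_{n\le n_0}nI\ \cup\ (n_0l,\infty)\qquad\text{for every integer }n_0>\frac{l}{u-l}.\tag{1}$$

In particular, on a singleton cell, every reachability formula translates into the decidable theory of $(\mathbb Q,<,+,\mathbb Z)$.

### 4.3 Ends of cells

We split each open cell at a rational point into two *halves*. A half has one *end* $\alpha_0\in\mathbb Q\cup\{\infty\}$ outside the cell. Let $\varepsilon$ be the form $\pm(p-\alpha_0)$ that is positive on the cell, or $\varepsilon=1$ if $\alpha_0=\infty$. A form is *small* if it lies in $\mathbb Q\varepsilon$. Taking the limit at the end shows:

$$\text{if $f$ is positive on the cell and not small, then $(1+\alpha)/f(\alpha)$ is bounded on the half.}\tag{2}$$

Call an interval with endpoints $l<u$ *thin* if $l/(u-l)$ is unbounded on the half. By (2), $u-l$ is then small, and so $l$ is not. For a non-singleton interval that is not thin, (1) turns $x\in I^*$ into a Boolean combination of linear constraints.

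## 5 The arithmetic of two periods

A *symbolic automaton* is a finite automaton whose letters are tuples of rationals and whose transitions are labeled by formulas of $(\mathbb Q,<,+,\mathbb Z)$ about the current letter. These automata are effectively closed under Boolean operations, reversal and projection, and their emptiness is decidable [Bès08].

**Lemma 9 (recognizing signs).** Fix $K\in\mathbb N$. Consider integers $b_1,\dots,b_k\ge1$, a rational $c_1$, and integers $c_2,\dots,c_{k+1}$, with $|c_i|\le Kb_i$ for $i\le k$. Let $w_0=0$, $w_1=1$ and $w_{i+1}=b_iw_i+w_{i-1}$. A symbolic automaton reading $(b_1,c_1)\cdots(b_k,c_k)(0,c_{k+1})$ can determine the sign of $\sum_{i=1}^{k+1}c_iw_i$.

*Proof.* Put $s_{k+2}=0$, $s_{k+1}=c_{k+1}$ and $s_i=b_is_{i+1}+s_{i+2}+c_i$. By downward induction, every sequence with $u_{i+1}=b_iu_i+u_{i-1}$ satisfies

$$\sum_{j\ge i}c_ju_j=s_iu_i+s_{i+1}u_{i-1}.\tag{3}$$

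In particular, the sum of interest equals $s_1$.

Let $\rho_{k+1}=0$, $\rho_k=1$ and $\rho_{i-1}=b_i\rho_i+\rho_{i+1}$. Applying (3) to $u_i=(-1)^i\rho_i$ and telescoping gives

$$|s_i\rho_i-s_{i+1}\rho_{i-1}|\le K\sum_{j=i}^kb_j\rho_j\le2K\rho_{i-1}.$$

Hence $s_i\ge0$ implies $s_{i+1}\ge-2K$. Telescoping also gives $|\sum_{j<i}c_jw_j|\le2Kw_i$. So if $s_i>4K$, then (3) yields $s_1\ge(s_i-4K)w_i>0$. Symmetrically, $s_i<-4K$ implies $s_1<0$.

The automaton reads from right to left and stores $(s_i,s_{i+1})$ while these integers lie in $[-4K,4K]$. For a given stored pair, the next value is linear in the next letter. The automaton answers as soon as a value leaves this range, or on reaching $s_1$. ∎

**Theorem 10 (definable sets are the regular sets).** A set $X\subseteq\mathbb Q_{>0}$ is regular if and only if $X=\{\gamma\mid\mathcal G(1,\gamma)\models\theta\}$ for some sentence $\theta$. Both translations are effective.

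*Proof.* Exchanging the two predicates and the two letters, we may restrict to $\gamma\ge1$. Run Euclid's algorithm: $r_0=\gamma$, $r_1=1$, and $r_{i-1}=a_ir_i+r_{i+1}$ with $0\le r_{i+1}<r_i$, until $r_{k+1}=0$. Then $\gamma=[a_1;a_2,\dots,a_k]$.

Let $(n_i)$ and $(m_i)$ solve $u_{i+1}=a_iu_i+u_{i-1}$, with $(n_0,n_1)=(0,1)$ and $(m_0,m_1)=(1,0)$. Two consecutive vectors $(n_i,m_i)$ form a basis of $\mathbb Z^2$, and

$$n_i-m_i\gamma=(-1)^{i-1}r_i.\tag{4}$$

*From formulas to automata.* A *code* is a word $(a_1,x_1,y_1)\cdots(a_k,x_k,y_k)(0,x_{k+1},0)$ with $|x_i|,|y_i|\le a_i$ for $i\le k$. Its entries are integers, except that $y_k$ may be rational. Its value is

$$\sum_{i\le k+1}x_in_i+\sum_{i\le k}y_ir_i.$$

Greedy division writes every integer as $\sum x_in_i$, and also as $\sum x_im_i$, within these bounds. It likewise writes every rational in $[0,1)$ as $\sum y_ir_i$. So every rational has a code. The codes with all $y_i=0$ have exactly the values $\mathbb Z$. By (4), the codes with $y_i=(-1)^ix_i$ for $i\le k$ have exactly the values $\gamma\mathbb Z$.

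Now take a fixed integer linear combination of codes for the same $\gamma$. Its digits $x_i,y_i$ are bounded by $Ka_i$ for $i\le k$, with $K$ constant. Its value is $X_0+Y_0$, where

$$X_0=y_1+\sum_ix_in_i,\qquad Y_0=\sum_{i\ge2}y_ir_i,\qquad|Y_0|\le K(r_1+r_2)\le2K.$$

If $k=1$, then $Y_0=0$ and Lemma 9 gives the sign. Otherwise $X_0$ is an integer. Then $X_0+Y_0>0$ holds if and only if $X_0+j\ge0$ and $Y_0-j>0$ for some integer $j$ with $|j|\le2K+1$. Lemma 9 recognizes the first inequality with $w_i=n_i$. It recognizes the second on the reversed word, with $w_i=r_{k+1-i}/r_k$. In both cases $j$ is absorbed into the digit of $n_1=r_1=1$.

Thus all atomic relations are recognized on codes. By induction, every formula yields a symbolic automaton accepting exactly the tuples of codes that satisfy it.

For a sentence, this automaton reads only $a_1,\dots,a_k,0$, and each transition allows an ultimately periodic set of values. Substitute the corresponding unary regular languages, alternately over $\mathtt R$ and $\mathtt L$, and delete the last letter. This gives a regular language.

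*From automata to formulas.* Let $\|x\|$ be the distance from $x$ to $\gamma\mathbb Z$. We use the classical best-approximation property: for integers $n$ and $1\le i\le k$,

$$0<|n|<n_{i+1}\ \Longrightarrow\ \|n\|\ge r_i.\tag{5}$$

To see it, expand $(n,m)$ in the basis $(n_i,m_i),(n_{i+1},m_{i+1})$. The first coefficient is nonzero and the product of the two is non-positive, so (4) gives $|n-m\gamma|\ge r_i$.

By (5), the numbers $n_2<\dots<n_{k+1}$ are exactly the integers $n>\gamma-1$ such that $\|n\|<\|n'\|$ for all integers $0<n'<n$. They therefore form a definable set. We represent a position $i\in\{2,\dots,k\}$ by $n_i$. From it we can define $n_{i\pm1}$, the number $r_i=\|n_i\|$, and the nearest multiple $m_i\gamma$ of $\gamma$. The numbers $m_{i\pm1}\gamma$ are obtained in the same way, with $m_1=0$.

For fixed $h$ and $d$, the test $a_i=h$ reads $n_{i+1}=hn_i+n_{i-1}$. Since $n_i$ and $m_i$ are coprime, the test $a_i\equiv h\pmod d$ reads

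$$n_{i+1}-hn_i-n_{i-1}\in d\mathbb Z\quad\text{and}\quad(m_{i+1}-hm_i-m_{i-1})\gamma\in d\gamma\mathbb Z.$$

These tests are directly available for $a_1=\lfloor\gamma\rfloor$.

It remains to quantify over sets of positions. Let $S\subseteq\{2,\dots,k\}$ have pairwise gaps of at least $4$, and let $z=\sum_{j\in S}n_j$. We claim that

$$i\in S\iff\exists z'\in\mathbb Z:\ n_i\le z'<n_{i+1}\ \wedge\ \|z-z'\|\le r_i/3.\tag{6}$$

We use $r_{j+2}<r_j/2$ and $\sum_{j\in S,\,j\le i}n_j<n_{i+1}$, which follow from the recurrences.

If $i\in S$, take $z'=\sum_{j\in S,\,j\le i}n_j$. Then $\|z-z'\|\le r_i(\frac14+\frac1{16}+\cdots)=r_i/3$.

Suppose that $i\notin S$ and that a witness $z'$ exists. Let $z''=\sum_{j\in S,\,j\le i+1}n_j$. This number lies in $[0,n_i)$ or in $[n_{i+1},n_{i+1}+n_i)$. Hence $0<|z'-z''|<n_{i+1}$, and $\|z'-z''\|\ge r_i$ by (5). But $\|z-z''\|<\frac12\cdot\frac43r_i$, so the triangle inequality gives $\|z'-z''\|<r_i$. This contradiction proves (6).

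Every set of positions is a union of four such sets $S$. Quantification over four integers therefore simulates quantification over sets of positions.

Finally, the action of $\mathtt R^a$ or $\mathtt L^a$ on a finite automaton is an ultimately periodic function of $a$. A sentence can guess the parity of each position and the state before each block, and check that they form an accepting run. ∎

We also need closure under rational Möbius maps, which goes back to Raney's transducers [Ran73]. Call $X\subseteq\mathbb Q$ regular if the positive parts of $X$ and of $-X$ are regular.

**Corollary 11 (change of variable).** Intervals with rational endpoints are regular. Regular sets are effectively closed under images and preimages by invertible Möbius maps with rational coefficients.

*Proof.* Intervals are definable. Finite sets are regular, so poles can be ignored. The Möbius maps are generated by $-x$, $1/x$, $dx$ for $d\in\mathbb Q_{>0}$, and $x+1$.

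The first two are immediate. For the third, $\mathcal G(1,d\gamma)$ and $\mathcal G(1,\gamma)$ define each other. The map $x+1$ adds an initial $\mathtt R$ when $x>0$, and removes one from the word of $|x|$ when $x<-1$. When $-1<x<0$, it turns the word $\mathtt Lw$ of $|x|$ into $\mathtt L\bar w$, where $\bar w$ exchanges the letters of $w$. ∎

## 6 Decidable subclasses for model checking and synthesis

### 6.1 PTAs with at most two periods

Theorem 10 does not apply directly. Near the end of a cell, a thin interval acts as an additional period over an arbitrarily long range of time. We show that this range is always short enough to be handled with two periods.

**Theorem 12 (decidability with two periods).** For PTAs with at most two periods and reachability formulas:

1. Model checking is in Tower, and the satisfying valuations are effectively represented by finitely many symbolic automata.
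2. Suppose that no parameter other than $p$ is free, and let $J$ be a closed bounded interval with rational endpoints that contains no root of a period. Then $\mathrm{Sol}(\mathcal A,\psi)\cap J$ is effectively regular.

*Proof.* We reduce to Theorem 10. Singleton cells were treated in Section 4.2, so fix a half of an open cell.

Take one period from each proportionality class. If needed, complete them to a basis $f_1,f_2$ of $V$ using non-small forms among $1,p,p+1$. The structure $\mathcal G(f_1,f_2)$ defines $1$, $\alpha$, and all atoms of Lemma 8 except possibly those with thin intervals.

After exchanging $f_1,f_2$ and rescaling $f_1,f_2,\varepsilon$ by positive rationals, we are in one of two cases:

- (a) neither basis form is small, and $(f_1,f_2)=(\lambda,\lambda+\varepsilon)$;
- (b) a period is small, and $(f_1,f_2)=(\lambda,\varepsilon)$.

In both cases, $\lambda/\varepsilon$ tends monotonically to infinity at the end. For a large integer $K\ge2$, let $U$ be the part of the half where $\lambda/\varepsilon>K$. The rest of the half is a closed bounded interval inside the cell. All ratios $l/(u-l)$ are bounded there, so (1) eliminates the remaining atoms.

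*Thin intervals.* On $U$, all thin atoms are definable from the single relation

$$F=\{(n\varepsilon,n\lambda)\mid n\in\mathbb N,\ n\varepsilon\le\lambda/2\}.$$

Indeed, a thin interval satisfies $l/(u-l)\le K'\lambda/\varepsilon$ on $U$, for a constant $K'$. The largest $n$ in $F$ is at least $\lambda/(4\varepsilon)$. Sums of a fixed number $D>4K'$ of pairs in $F$ therefore give exactly the pairs $(n\varepsilon,n\lambda)$ with $n\le n_0$, for some $n_0>l/(u-l)$. A fixed linear map sends these pairs to $(nl,nu)$. Now (1) defines $I^*$.

*Case (a).* For $x\in\lambda\mathbb N$, let $d(x)$ be the least $d\ge0$ with $x+d\in(\lambda+\varepsilon)\mathbb Z$. We have $d(n\lambda)=n\varepsilon$ whenever $(n-1)\varepsilon<\lambda$. This includes the first $n$ with $n\varepsilon>\lambda/2$.

Hence $F$ consists of the pairs $(d(x),x)$ such that $d(x')\le\lambda/2$ for all $x'\in\lambda\mathbb N$ with $x'\le x$. So $F$ is definable in $\mathcal G(f_1,f_2)$.

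*Case (b).* We interpret $(\mathcal G(f_1,f_2),F)$ in a structure with a different ratio. Scale all numbers so that $\varepsilon=1$. Write $\lambda=M+\beta$, with an integer $M\ge K$ and $0<\beta\le1$. Every rational is uniquely $n\lambda+m+s$, where

$$n\in\mathbb Z,\qquad m\in\{0,\dots,M\},\qquad0\le s<1,\qquad s<\beta\ \text{ if }m=M.$$

Represent it by the triple $(n\beta,m\beta,s)$ in $\mathcal G(1,\beta)$, using $M\beta$ as an extra constant. All relations are definable:

- The order is lexicographic.
- Addition is componentwise, followed by a bounded number of carries and borrows, using $\lambda=M+\beta$.
- Membership in $\lambda\mathbb Z$ means $m=s=0$.
- Membership in $\mathbb Z$ means $n\beta+s\in\mathbb Z$.
- $F$ relates $(0,m\beta,0)$ to $(m\beta,0,0)$, provided twice the former is at most $\lambda$.

Every pair $(M,\beta)$ as above comes from exactly one $\alpha\in U$. We can thus treat $M\beta$ as one more free variable, ranging over the elements of $\beta\mathbb Z$ that are at least $K\beta$.

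*Conclusion.* The parameter domain is now split into finitely many pieces. On each piece, $\psi$ is a first-order formula over a structure $\mathcal G$, and the conditions describing the piece are definable too. The proof of Theorem 10 gives an automaton for the codes of the satisfying valuations, and its emptiness is decidable. The formulas have elementary size, and each connective or quantifier causes an elementary blow-up. This proves item 1.

Case (b) occurs only when the end is $\infty$ or a root of a period. For large $K$, the corresponding set $U$ is then disjoint from $J$. On every other piece, the solution set is defined by a sentence over $\mathcal G(1,f_2/f_1)$. Theorem 10 and Corollary 11 give item 2. ∎

**Theorem 13 (exact solution sets and complexity).** The sets $\mathrm{Sol}(\mathcal M(1,p),\psi)$, for reachability formulas $\psi$ with no free parameter other than $p$, are exactly the regular subsets of $\mathbb Q_{>0}$. Model checking this fixed PTA against reachability formulas is Tower-complete.

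*Proof.* Every simple cycle has interval $\{1\}$ or $\{p\}$. Lemma 8 therefore translates $\psi$ into a sentence over $\mathcal G(1,\alpha)$, and Lemma 5 gives the converse translation. The first claim follows from Theorem 10.

For hardness, we reduce from satisfiability of first-order logic over nonempty binary words, which is Tower-hard [Sto74, Sch16]. The parities of $a_2,\dots,a_k$ range over all such words. The proof of Theorem 10 defines their positions, order and letters by fixed formulas. ∎

### 6.2 Formulas with no parameter other than $p$

**Theorem 14 (regularity for any number of periods).** Let $\mathcal A$ be any PTA as in Definition 1, and let $\psi$ be a reachability formula containing no parameter other than $p$. Then $\mathrm{Sol}(\mathcal A,\psi)$ is effectively regular, and model checking is decidable.

*Proof.* We again reduce to Theorem 10. By Boolean closure, it suffices to treat one temporal formula on one half. By Lemma 8, we may further assume that it has the form

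$$\exists\bar x:\quad A\bar x\prec\bar g(\alpha)\ \wedge\ \bigwedge_jx_j\in I_j^*.$$

Here $A$ is a constant rational matrix, $\bar g$ is a vector of forms, and each row uses $<$ or $\le$. We include the row $-x_j\le0$ for each atom $x_j\in I_j^*$. If $I_j=\{0\}$, we replace the atom by rows. If $I_j=\{f\}$ with $f\neq0$, we replace it by $x_j\in f\mathbb Z$.

*Removing unbounded directions.* Call a row *tight* if it vanishes on the cone $\{\bar z\mid A\bar z\le0\}$. Choose a rational $\bar z$ in this cone on which all other rows are negative.

For any fixed rational $\alpha$, there are arbitrarily large $s$ such that adding $s\bar z$ to $\bar x$ preserves all atoms $x_j\in f\mathbb Z$. It also preserves the tight rows and the coordinates with $z_j=0$. For large $s$, it makes the non-tight rows true. By (1), it also makes true every atom with $I_j$ not a singleton and $z_j>0$. We may therefore delete these rows and atoms.

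By Farkas' lemma, the negative of a tight row is a non-negative combination of rows. Evaluating at $\bar z$ shows that only tight rows occur in this combination. The remaining inequalities thus bound each tight row in absolute value by $K(1+\alpha)$, for a constant $K$.

In a remaining atom with $I_j$ not a singleton, the row $-x_j$ is tight. If $I_j$ is thin, then its lower endpoint is not small, so by (2) only boundedly many intervals $nI_j$ meet $[0,K(1+\alpha)]$. Otherwise (1) applies. Either way, the atom becomes a Boolean combination of linear constraints on $x_j$.

*Eliminating the other variables.* Change coordinates to $(\bar y,\bar w)$, where $\bar y$ is a basis chosen among the tight rows. The variables $\bar w$ now occur only in congruences $t\in\Lambda(\alpha)$. Here $t$ is a rational linear combination of variables, $\Lambda\subseteq V$ is a group generated by finitely many nonzero rational multiples of periods, and $\Lambda(\alpha)$ is its group of values.

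Each $\Lambda(\alpha)$ is cyclic. Clearing denominators, the Chinese remainder theorem for non-coprime moduli gives

$$\exists w\ \bigwedge_i\ w-t_i\in\Lambda_i(\alpha)\iff\bigwedge_{i,j}\ t_i-t_j\in(\Lambda_i+\Lambda_j)(\alpha).$$

After scaling each congruence, this eliminates the variables $\bar w$ one at a time and preserves the shape of the congruences.

*Returning to two periods.* Choose a non-small $\lambda\in\{1,p\}$. Every remaining term $t$ is a combination of $\bar y$, so $|t|\le K'(1+\alpha)$ for a constant $K'$. Each congruence is then definable in $\mathcal G(\varepsilon,\lambda)$:

- If $\Lambda$ has rank two, it is a finite union of cosets of $d(\mathbb Z\varepsilon+\mathbb Z\lambda)$ for some integer $d\ge1$.
- If $\Lambda=\mathbb Zf$ with $f$ small, it is a rational multiple of $\mathbb Z\varepsilon$.
- If $\Lambda=\mathbb Zf$ with $f$ not small, then (2) leaves only boundedly many multiples of $f$ for $t$.

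Theorem 10 and Corollary 11 conclude the proof. ∎

## 7 Undecidability

We reduce from Hilbert's tenth problem [Mat93] in the following form: given linear equations in $x_0,\dots,x_e$ and their products $x_ix_j$, with $x_0=1$, decide whether they have a solution in $\mathbb N$. The next lemma, a variant of Kronecker substitution, obtains all these products from one multiplier $h$ and one modulus $b$.

**Lemma 15 (products from digits).** Suppose that natural numbers satisfy, for $0\le i,j\le e$,

$$\begin{gathered}
x_0=1,\qquad x_i<h,\qquad y_{ij}<h,\qquad y_{0j}=x_j,\\
b=\sum_ix_ih^{2i},\qquad z_j=\sum_iy_{ij}h^{2i},\qquad z_j<hb,\qquad b\mid z_j.
\end{gathered}\tag{7}$$

Then $y_{ij}=x_ix_j$. Conversely, any $\bar x$ with $x_0=1$ extends to a solution of (7) for every sufficiently large $h$. Moreover, (7) is expressible existentially using linear constraints, products $hn$ with $n<b$, and tests $b\mid z$ with $z<hb$.

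*Proof.* Write $z_j=mb$, so that $m<h$. Since $mx_i<h^2$, uniqueness of expansions in base $h^2$ gives $y_{ij}=mx_i$. Taking $i=0$ gives $m=x_j$.

For the converse, take $y_{ij}=x_ix_j$ and $h$ larger than all these numbers. For the last claim, evaluate the sums by Horner's rule. Each product $hn$ that occurs is below $hb$, so $n<b$. Also, $hb=h(b-1)+h$. ∎

### 7.1 Three periods

**Theorem 16 (undecidability with three periods and two paths).** Model checking $\mathcal M(1,p,p+1)$ is undecidable for reachability formulas without parameter quantifiers and with at most two paths per temporal operator.

*Proof.* We build a conjunction in which every unknown is a free parameter. Linear constraints and membership in $\mathbb N$, $p\mathbb N$ and $(p+1)\mathbb N$ are expressed as in Lemma 5. We require $p>0$, and write $\alpha=a_0/b_0$ in lowest terms.

*Multiplication by $p$.* Let $C^{ij}$ abbreviate $\mathsf t^i_{\pi_1}\wedge\mathsf t^j_{\pi_2}$, and define

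$$\begin{aligned}
\mathrm{Link}(n,t)\equiv{}&n\in\mathbb N\ \wedge\ t\in p\mathbb N\ \wedge\ n+t\in(p+1)\mathbb N\\
&\wedge\ \neg\exists\pi_1,\pi_2.\Diamond_{\le n}C^{13}\ \wedge\ \neg\exists\pi_1,\pi_2.\Diamond_{\le t}C^{23}.
\end{aligned}$$

Branches 1 and 3 first tick together at time $a_0+b_0$. Branches 2 and 3 first tick together at time $(a_0+b_0)\alpha$. So for $t=m\alpha$, the last two conjuncts say $n,m<a_0+b_0$.

The third conjunct says that $a_0+b_0$ divides $nb_0+ma_0$, which means $n\equiv m\pmod{a_0+b_0}$. Therefore

$$\mathrm{Link}(n,t)\iff n\in\mathbb N,\quad n<a_0+b_0,\quad t=n\alpha.$$

*Fixing the shape of $p$.* We require $a\in\mathbb N$, $a>0$, $\mathrm{Link}(b,a)$ and $\neg\exists\pi_1,\pi_2.\Diamond_{<a}C^{12}$. These conditions force $a=a_0$ and $b=b_0$. We also require $h\in\mathbb N$, $h<p$, and

$$\neg\exists\pi_1,\pi_2.\Diamond\big(0<\mathit{LAST}(\mathsf t^1_{\pi_1})-\mathit{LAST}(\mathsf t^2_{\pi_2})<p-h\big).\tag{8}$$

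The difference in (8) always has the form $m\alpha-n$, so it is a multiple of $1/b$. It takes the value $1/b$ at time $m\alpha$, for $m\ge1$ with $ma\equiv1\pmod b$. Thus (8) says $\alpha-h\le1/b$. Since $\alpha-h$ is a positive multiple of $1/b$, the conditions say exactly that $\alpha=h+1/b$.

*The reduction.* For $n<b$, we now have $hn=\lfloor n\alpha\rfloor$. For $z<hb$, we have $b\mid z$ if and only if $z\alpha\in\mathbb N$. Both are expressible with Link, since $hb<a+b$.

We add (7) and the given equations, with $y_{ij}$ in place of $x_ix_j$. By Lemma 15, a satisfying valuation solves the equations. Conversely, a solution of the equations gives a satisfying valuation with $p=h+1/b$. ∎

**Remark 17 (the second path is needed).** With one path per operator, the problem of Theorem 16 is decidable. After $n$ ticks on branch $i$, every LAST difference is $0$ or $\pm nf_i$. Eliminating the current time leaves linear constraints, and statements that a progression $(n_0+N\mathbb N)f_i$ meets an interval with linear endpoints.

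The least element of such a progression above a bound is existentially definable from divisibility. So these statements and their negations are both existential. After clearing denominators, we are in existential Presburger arithmetic with divisibility, which is decidable [Lip78].

With parameter quantifiers, neither the choice of the three periods nor the range of $p$ matters.

**Theorem 18 (any three periods).** Let $f_1,f_2,f_3$ be pairwise non-proportional forms with integer coefficients, positive on a nonempty open interval $J\subseteq\mathbb Q_{>0}$. It is undecidable whether a given sentence holds in $(\mathbb Q,<,+,f_1\mathbb Z,f_2\mathbb Z,f_3\mathbb Z)$ for some $\alpha\in J$. Hence model checking $\mathcal M(f_1,f_2,f_3)$ against reachability formulas is undecidable, even with $p$ restricted to $J$.

*Proof.* Fix $\alpha_0\in J$. Once the forms are scaled to take the value $1$ at $\alpha_0$, the one with the middle slope is a convex combination of the others. After renumbering and rescaling, we may thus assume $f_3=f_1+f_2$.

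Write $f_2/f_1=a_0/b_0$ in lowest terms. The first-order counterpart of Link defines the pairs $(nf_1,nf_2)$ with $0\le n<a_0+b_0$. A fixed linear map sends them to $(n(\alpha-\alpha_0),n)$. We require $\alpha>\alpha_0$ and take $\alpha-\alpha_0$ as the unit. We have then defined an initial segment of $\mathbb N$, and the map $n\mapsto n\gamma$ on it, where $\gamma=1/(\alpha-\alpha_0)$.

Put $\Delta(n)=\lfloor n\gamma\rfloor-\lfloor(n-1)\gamma\rfloor$. Our sentence asserts that the segment contains $h$, $b$ and $Z$, with $1\le b\le Z$, such that:

- $\lfloor n\gamma\rfloor$ lies in the segment for all $n\le Z$;
- $\Delta$ equals $h$ on $[1,b)$, equals $h+1$ at $b$, and is $b$-periodic on $[1,Z]$;
- (7) and the given equations have a solution in the segment with all $z_j\le Z$.

In the last item, we read $hn$ as $\lfloor n\gamma\rfloor$ for $n<b$, and we read $b\mid z$ as $z=0\vee\Delta(z)=h+1$. The second item makes both readings correct. So the sentence can hold only if the equations are solvable.

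Conversely, take a solution of (7) and of the equations with $h$ large, and put $Z=hb$. For all $\gamma$ slightly above $h+1/b$, we have $\lfloor n\gamma\rfloor=hn+\lfloor n/b\rfloor$ for $n\le Z$, and $\alpha=\alpha_0+1/\gamma\in J$. There are infinitely many such rationals $\alpha$. Since $f_2/f_1$ is injective, $a_0+b_0$ is unbounded on them. One of them therefore has a long enough segment.

The claim on model checking follows from Lemma 5. ∎

### 7.2 Exact equality of counts

The logic of [WA24] compares two counts only modulo a constant, whereas its implementation also accepts exact equality. The restriction cannot be dropped from Theorem 12.

**Theorem 19 (undecidability with exact counts).** Extend reachability formulas with the atom $\mathit{COUNT}(\sigma_{\pi_1})=\mathit{COUNT}(\sigma_{\pi_2})$. Model checking is then undecidable on a fixed PTA with no period, with two paths per temporal operator and with parameter quantifiers.

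*Proof.* We reduce from Theorem 18. Extend the clock generator of Example 7 with an idle location, reached from $\mathsf{Lo}$ and equipped with a self-loop. We add no guard, invariant or reset, so there is still no period. Let $\mathsf Z$ be a proposition that holds nowhere, and require $p>4$.

The possible times of the $n$-th raise of $\mathsf{Lo}$ form the interval $I_n=(n(\alpha-1),n\alpha)$. After that raise, the run can idle forever. Hence the formula

$$\begin{aligned}
E(q_1,q_2)\equiv\exists\pi_1,\pi_2.\Diamond\Big(&\mathit{COUNT}(\mathsf{Lo}_{\pi_1})=\mathit{COUNT}(\mathsf{Lo}_{\pi_2})\ \wedge\ \mathit{COUNT}(\mathsf{Lo}_{\pi_1})\ge1\\
&\wedge\bigwedge_{i=1,2}\mathit{LAST}(\mathsf Z_{\pi_i})-\mathit{LAST}(\mathsf{Lo}_{\pi_i})=q_i\Big)
\end{aligned}$$

says that $q_1$ and $q_2$ lie in a common $I_n$.

Suppose that $E$ holds for all pairs in a nonempty bounded interval $(x,y)$. Only finitely many $I_n$ meet $(x,y)$. Taking pairs that approach its two endpoints shows that a single $I_n$ contains it. No $I_n$ contains another, so the maximal such intervals are exactly the $I_n$.

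Their left endpoints, right endpoints and lengths define the positive multiples of $\alpha-1$, $\alpha$ and $1$. As in Lemma 5, we can thus express every sentence of Theorem 18 for these three forms, with $J=(4,\infty)$. ∎

## 8 Conclusion and perspectives

For one clock and one rational model parameter, bounding the number of periods by two makes the reachability fragment decidable, and bounding it by three does not. Finite unions of polyhedra cannot represent its solution sets. Automata on the Stern–Brocot tree describe them exactly on $\mathcal M(1,p)$, and suffice on every such PTA when the formula has no parameter other than $p$.

Several questions remain open. Our positive results do not cover the until operator, and so do not cover the drift formula of [WA24]. Our lower bounds exhibit particular PTAs with three periods, and do not claim that every PTA with three periods has an undecidable problem. Finally, the exact complexity in Theorem 14 is unknown.
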